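\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}

\title{\LARGE\bf Equal-Neighbor Consensus under Markov Link Failures with Memory
Takes Time $\exp(n^{1/4+o(1)})$ on Almost Every Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the equal-neighbor consensus algorithm on a connected graph whose links
fail and recover independently of one another, according to a fixed two-state
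Markov chain with positive transition probabilities. For every graph on $n$
nodes, we determine the time needed to reach a fixed accuracy, up to a factor
polynomial in $n$, from the expected weights of the nodes in the consensus value.
We then show that if successive states of a link are correlated, however
slightly, this time is superpolynomial on a uniformly random labeled tree. Its
logarithm, divided by $n^{1/4}$, converges in distribution to a positive
functional of Brownian motion indexed by the continuum random tree. The failure
law affects the limit only through a scale factor. By contrast, the convergence
time is polynomial if the failures are memoryless or the graph is
vertex-transitive.
\end{abstract}

\section{Introduction}

A simple way for the nodes of a network to agree on a number is for each to
replace its value, repeatedly, by the average of the values it can currently see.
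This rule requires no knowledge of the network and converges even when links come
and go.

Its speed is more fragile. Olshevsky and Tsitsiklis \cite{OT} proved that the
convergence time on changing undirected graphs is polynomial if each node keeps
its degree, and they explained how an exchange of degrees can make it
exponential. Their slow example uses a special graph and a carefully coordinated
schedule. One might therefore expect degree fluctuations to be harmless when
nobody designs the network and the links fail at random.

We show that they are not. Under two-state Markov link failures with any nonzero
memory, the convergence time is $\exp(n^{1/4+o(1)})$ on all but a vanishing
fraction of the labeled trees with $n$ nodes, and we find the limit law of its
logarithm. This follows from an estimate of the convergence time that holds on
every graph.

\subsection{Model, notation, and background}

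Let $G$ be a connected simple graph on $\{1,\ldots,n\}$, with $n\ge2$. The set
$N_i$ consists of $i$ and its neighbors, and $D_i=|N_i|$. At each time
$t\in\mathbb Z$, link $e$ is either up, $\omega_e(t)=1$, or down,
$\omega_e(t)=0$. The processes $\omega_e$ are independent stationary Markov
chains with common transition probabilities $P_{00},P_{01},P_{10},P_{11}>0$. We
call these numbers the \emph{link law}, and set
\[
p=\frac{P_{01}}{P_{01}+P_{10}},\qquad \lambda=P_{11}-P_{01},\qquad
\delta=\min\{P_{00},P_{01},P_{10},P_{11}\}.
\]
A link is up with probability $p$, and $P_{\xi1}=p+\lambda(\xi-p)$ for
$\xi\in\{0,1\}$. The \emph{memory} $\lambda$ is the correlation between
successive states. The link law is fixed throughout. Unless stated otherwise,
positive constants such as $c,C,K,L$ depend on nothing else.

Let $N_i(t)$ consist of $i$ and the nodes joined to $i$ by a link that is up at
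time $t$, and let $d_i(t)=|N_i(t)|$. The equal-neighbor algorithm is
\begin{equation}\label{update}
x_i(t+1)=\frac1{d_i(t)}\sum_{j\in N_i(t)}x_j(t),\qquad\text{or}\qquad
x(t+1)=A(t)x(t).
\end{equation}
As in \cite{OT}, we measure disagreement by $S(x)=\max_ix_i-\min_ix_i$. For
$0<\epsilon\le1/2$, the \emph{convergence time} $\tau_\epsilon$ is the least $t$
such that $S(A(t-1)\cdots A(0)x)\le\epsilon S(x)$ for all $x$.

Almost surely there are infinitely many runs of $n$ steps with all links up, and
each run shrinks $S$ by a fixed factor. Hence $A(s)\cdots A(t)\to\one\mu(t)^T$ as
$s\to\infty$, for a random probability vector $\mu(t)$. We call
$\pi_i=\E\mu_i(0)$ the \emph{influence} of node $i$, because the expected
consensus value is $\sum_i\pi_ix_i(0)$. The \emph{barrier} of $G$ is
\[
H(G)=\max_{i,j}\ \min_{\Gamma}\ \max_{k\in\Gamma}\
\ln\frac{\min(\pi_i,\pi_j)}{\pi_k}\ \ge 0,
\]
where $\Gamma$ ranges over the paths from $i$ to $j$. It is large when two nodes
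can communicate only through nodes with much less influence than either.

\subsection{Our results}

In Section \ref{general}, we show that the barrier determines the convergence
time. No bound on the degrees is needed.

\begin{theorem}\label{barrier}
For every connected $G$, every $0<\epsilon\le1/2$, and every $t\ge0$,
\[
\Prob(\tau_\epsilon\le t)\le Cnt\,e^{-H(G)},\qquad
\E\tau_\epsilon\le Cn^4e^{H(G)}\big(n+\ln(1/\epsilon)\big).
\]
In particular, $\ln\E\tau_\epsilon=H(G)+O(\ln n)$ for fixed $\epsilon$.
\end{theorem}

The proof also identifies two cases in which the usual failure-free bound
survives. Let $A_G$ be the update matrix when all links are up, and let
$1-\gamma_G$ be the second largest eigenvalue of $A_G^2$. The estimates of
\cite{OT} give $\gamma_G\ge1/(2n^3)$.

\begin{corollary}\label{safe}
If $\lambda=0$, or if $G$ is vertex-transitive, then
$\E\tau_\epsilon\le C\gamma_G^{-1}\ln(n/\epsilon)$.
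\end{corollary}

Our main result is proved in Section \ref{trees}. Let $G_n$ be chosen uniformly
from the trees on $\{1,\ldots,n\}$. When distances are divided by $\sqrt n$, it
converges to Aldous's continuum random tree $\T$ \cite{Aldous}. Given $\T$, let
$Z$ be Brownian motion indexed by $\T$. This is the continuous centered Gaussian
process, zero at the root, with $\E(Z_x-Z_y)^2=\dist(x,y)$ \cite{LG}. Define
\[
\HH=\max_{x,y\in\T}\Big(\min(Z_x,Z_y)-\min_{z\in[x,y]}Z_z\Big),
\]
where $[x,y]$ is the path from $x$ to $y$. Almost surely $0<\HH<\infty$, since
$\T$ is compact and a Brownian path has strict local minima.

\begin{theorem}\label{main}
Suppose that $\lambda\ne0$. There is a constant $\sigma\in(0,\infty)$, depending
only on the link law, such that for every fixed $0<\epsilon\le1/2$ the
convergence time on $G_n$ satisfies
\[
n^{-1/4}\ln\tau_\epsilon\ \longrightarrow\ \sigma\HH\qquad\text{in distribution.}
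\]
The same holds with $\E[\tau_\epsilon\mid G_n]$ in place of $\tau_\epsilon$.
\end{theorem}

The links may be up for a fraction of time arbitrarily close to one, and the
memory may be arbitrarily weak and of either sign. The statement is asymptotic in
$n$. We give no numerical estimate of $\sigma$, which may be very small.

Section \ref{markov} gives the corresponding limit law for the cover time of a
random walk. Section \ref{giant} shows that memory also causes a slowdown on
sparse Erd\H{o}s--R\'enyi graphs, where the convergence time becomes at least a
power of $n$.

\subsection{Previous work}

Polynomial bounds for deterministic graph sequences are known when the degrees,
or the stationary distribution, do not change \cite{OT,SZ,SS}. They are also
known under a stability hypothesis on the evolving distribution \cite{SCZ}.
Coordinated schedules with exponential convergence or cover time were found by
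Cao, Spielman, and Morse (see \cite{OT}) and in \cite{AKL}. Reference \cite{DHZ}
gives an example of a drift created by oscillating weights.

For stationary random graph sequences, \cite{TJ} characterizes almost sure
convergence to consensus. Our link model is the edge-Markovian model of
\cite{CMMPS}, placed on an arbitrary graph. The closest works are \cite{LMS} and
\cite{CSZ}. The first considers a walk that chooses among the available links.
It bounds the cover time when there is no memory, and gives an exponential-time
method for computing it when there is. The second studies mixing when the
underlying graph is complete. Sharp results are known for a different walk, which
picks a link first and stays put if that link is down \cite{PSS,HSo}. That walk
has an explicit stationary law, whereas the influences here are not explicit.

The mechanism behind Theorem \ref{main} is trapping in a random potential, as in
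Sinai's walk \cite{Sinai}, its persistent variant \cite{ST}, and its analogues on
trees \cite{And}. In those models the local bias is part of the definition. Here
all links obey the same reversible law, and we must show that the shape of the
tree produces a potential. The bias is a ratchet effect in the sense of
\cite{Reimann}.

We borrow several techniques. The time-varying Lyapunov function is that of
\cite{TN}, and the barrier and its path bound follow \cite{HS}. Limit theorems
for almost additive functions of random words appear, for groups, in \cite{BH}.
We also use the antichain argument of \cite{Erdos} and the averaging argument of
\cite{GRR}.

\section{Proof of Theorem \ref{barrier}}\label{general}

Let $\F_t$ be the history of the links up to time $t$. Given $\F_{t-1}$, the
links are independent at time $t$, and each is up with probability at least
$\delta$. A binomial variable $B$ with parameters $(m,\delta)$ satisfies
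$\E[1/(1+B)]\le1/(\delta(m+1))$. Therefore
\begin{equation}\label{onestep}
\frac{\delta}{D_i}\le\E[A_{ij}(t)\mid\F_{t-1}]\le\frac1{\delta D_i},
\qquad j\in N_i .
\end{equation}

We use the random walk that, at \emph{step} $t$, moves from $X_t$ to a uniformly
chosen element $X_{t+1}$ of $N_{X_t}(t)$. The pair $(X_t,\omega(t-1))$ is a
finite, irreducible, aperiodic Markov chain. A stationary two-state chain is
reversible, so $A(0)\cdots A(t-1)$ and $A(t-1)\cdots A(0)$ have the same law.
Thus, for the walk started at $i$ with stationary links,
\begin{equation}\label{dual}
\Prob_i(X_t=j)=\E[A(t-1)\cdots A(0)]_{ij}.
\end{equation}
Letting $t\to\infty$ shows that $\pi$ is the law of $X_t$ when the pair is
stationary. In particular, $\pi_{\min}=\min_i\pi_i>0$.

The walk alone need not be Markov, since its past carries information about the
links. Our first lemma shows that this information is worth at most a constant
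factor, even for exponentially unlikely events and even when the degrees are
large.

\begin{lemma}\label{forget}
There is a constant $K\ge1$ with the following property. Take any graph and any
pairs of nodes $(i_1,j_1),\ldots,(i_m,j_m)$, and let
\[
W=\prod_{t=1}^mA_{i_tj_t}(t),\qquad z(\xi)=\E[W\mid\omega(0)=\xi].
\]
Then $z(\xi)\le Kz(\xi')$ for all link configurations $\xi,\xi'$.
\end{lemma}

\begin{IEEEproof}
We may assume that $j_t\in N_{i_t}$ for all $t$, since otherwise $W=0$. Say that
link $e$ is \emph{used} at time $t$ if $e=\{i_t,j_t\}$. Let $Q_\xi$ be the law of
$\omega(1),\ldots,\omega(m)$ given $\omega(0)=\xi$, reweighted by $W/z(\xi)$.

Changing one variable $\omega_e(t)$ from $0$ to $1$ multiplies the unweighted
probability by at least $\delta^2$, and at worst halves $W$. So under $Q_\xi$
each variable equals $1$ with probability at least $\delta'=\delta^2/3$, given
all the others. It follows that $d_i(t)-1$ dominates a binomial variable with
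parameters $(D_i-1,\delta')$, and
\begin{equation}\label{posterior}
\E_{Q_\xi}[1/d_i(t)]\le1/(\delta'D_i).
\end{equation}

Now fix a link $e$, and fix trajectories of the other links for which $W$ is not
identically zero. Then $W=\prod_tg_t(\omega_e(t))$, where $g_t$ is the $t$th
factor. Put $\theta_t=\ln(g_t(1)/g_t(0))$. We have $\theta_t=0$ if $i_t\notin e$,
and $\theta_t=+\infty$ if $e$ is used at $t$. In the remaining case
$|\theta_t|\le2/d_{i_t}(t)$, whichever value $\omega_e(t)$ takes. Define
\[
\ell_t=\ln\frac{\E[\prod_{s>t}g_s(\omega_e(s))\mid\omega_e(t)=1]}
{\E[\prod_{s>t}g_s(\omega_e(s))\mid\omega_e(t)=0]},\qquad
\phi(y)=\ln\frac{P_{10}+P_{11}\exp(y)}{P_{00}+P_{01}\exp(y)}.
\]
Then $\ell_m=0$ and $\ell_{t-1}=\phi(\ell_t+\theta_t)$. Note that $\phi(0)=0$ and
$|\phi|\le\ln(1/\delta)$. The derivative $\phi'$ is a difference of two numbers
in $(0,1)$ and tends to zero at $\pm\infty$, so $|\phi'|\le\rho$ for some
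constant $\rho\in(0,1)$. Iterating the recursion and using (\ref{posterior})
gives
\[
\E_{Q_\xi}|\ell_0|\le c_e:=\sum_{t=1}^m\rho^{t-1}
\Big(\ln(1/\delta)\,\one\{e\text{ used at }t\}
+\frac{2\cdot\one\{i_t\in e\}}{\delta'D_{i_t}}\Big).
\]
The number $c_e$ does not depend on $\xi$. If $\xi$ and $\xi'$ differ only at
$e$, Jensen's inequality gives
\[
z(\xi')/z(\xi)=\E_{Q_\xi}\exp(\pm\ell_0)\ge\exp(-c_e).
\]
At time $t$ at most one link is used, and fewer than $D_{i_t}$ links contain
$i_t$. Hence $\sum_ec_e\le(\ln(1/\delta)+2/\delta')/(1-\rho)$. We take this bound
as $\ln K$, and pass from $\xi$ to any $\xi'$ one link at a time.
\end{IEEEproof}

\begin{remark}\label{factor}
Sum the lemma over trajectories of the walk. It follows that changing the law of
the links before the start changes hitting probabilities and expected hitting
times by at most a factor $K$. The entries of $A(s)\cdots A(t)$ are also sums of
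products of the form $W$. Letting $s\to\infty$ gives
\begin{equation}\label{mu}
\pi_i/K\le\E[\mu_i(t)\mid\F_{t-1}]\le K\pi_i .
\end{equation}
\end{remark}

The next lemma reduces the upper bound to an inequality between two deterministic
quadratic forms:
\[
\Var_\pi(x)=\sum_i\pi_i(x_i-\pi^Tx)^2,\qquad
\mathcal E(x)=\sum_k\frac{\pi_k}{D_k^2}\sum_{\{i,j\}\subseteq N_k}(x_i-x_j)^2 .
\]

\begin{lemma}\label{lyap}
If $0<\gamma\le1$ and $\mathcal E(x)\ge\gamma\Var_\pi(x)$ for all $x$, then
\[
\E\tau_\epsilon\le\frac C\gamma\ln\frac n{\gamma\pi_{\min}\epsilon}.
\]
\end{lemma}

\begin{IEEEproof}
Fix $x(0)$. Since $\mu(t)^T=\mu(t+1)^TA(t)$, the number $x^*=\mu(t)^Tx(t)$ does
not depend on $t$. For $V(t)=\sum_i\mu_i(t)(x_i(t)-x^*)^2$, the same identity
gives
\[
V(t)-V(t+1)=\sum_k\frac{\mu_k(t+1)}{d_k(t)^2}
\sum_{\{i,j\}\subseteq N_k(t)}(x_i(t)-x_j(t))^2 .
\]
Condition first on $\F_t$ and apply (\ref{mu}). Then condition on $\F_{t-1}$,
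which determines $x(t)$. Each pair in $N_k$ lies in $N_k(t)$ with conditional
probability at least $\delta^2$, so
\begin{equation}\label{drop}
\E V(t)-\E V(t+1)\ge\frac{\delta^2\gamma}K\,\E\Var_\pi(x(t)).
\end{equation}
Replacing $x^*$ by $\pi^Tx(t)$ can only increase $V(t)$. Thus (\ref{mu}) also
gives $\E V(t)\le K\E\Var_\pi(x(t))$, and consequently
$\E V(t)\le\exp(-\delta^2\gamma t/K^2)S(x(0))^2$. Using (\ref{drop}) again,
together with $S(x)^2\le2\Var_\pi(x)/\pi_{\min}$, we obtain
\[
\E S(x(t))^2\le\frac{2K}{\delta^2\gamma\pi_{\min}}
\exp(-\delta^2\gamma t/K^2)\,S(x(0))^2 .
\]
Every stochastic matrix $M$ satisfies $S(Mx)\le S(x)\sum_jS(M\mathbf e_j)$, where
the $\mathbf e_j$ are the unit vectors. Apply the last display to each
$\mathbf e_j$. Markov's inequality gives
\[
\Prob(\tau_\epsilon>t)\le\frac{2Kn^2}{\delta^2\gamma\pi_{\min}\epsilon^2}
\exp(-\delta^2\gamma t/K^2).
\]
Summing the minimum of this bound and $1$ over $t$ proves the lemma.
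\end{IEEEproof}

\begin{lemma}\label{cut}
Suppose that $i,j\notin U$ and every path from $i$ to $j$ meets the set of nodes
$U$. Then $\Prob(\tau_\epsilon\le t)\le4Kt\,\pi(U)/\min(\pi_i,\pi_j)$, where
$\pi(U)=\sum_{k\in U}\pi_k$.
\end{lemma}

\begin{IEEEproof}
We may take $t$ to be an integer. The stationary walk visits $U$ during times
$1,\ldots,t$ with probability at most $t\pi(U)$. Conditioning on $X_0=i$ and
using Remark \ref{factor}, we see that this event has $\Prob_i$-probability at
most $Kt\pi(U)/\pi_i$. The analogous bound holds for $j$.

Let $x(0)$ be the indicator of the component of $G-U$ that contains $i$. By
(\ref{dual}), the nonnegative variable $1-x_i(t)+x_j(t)$ has mean at most
$2Kt\pi(U)/\min(\pi_i,\pi_j)$. It is at least $1/2$ whenever
$\tau_\epsilon\le t$, so Markov's inequality finishes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{barrier}]
Write $H=H(G)$. The first bound is trivial if $H=0$. Otherwise, take $i,j$
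attaining the maximum that defines $H$, and apply Lemma \ref{cut} with
$U=\{k:\pi_k\le e^{-H}\min(\pi_i,\pi_j)\}$.

For the second bound, join each pair $i,j$ by a simple path on which
$\pi_k\ge e^{-H}\min(\pi_i,\pi_j)$. The Cauchy--Schwarz inequality, applied over
the consecutive nodes $k,l$ of this path, gives
\[
\min(\pi_i,\pi_j)(x_i-x_j)^2\le ne^H\sum_{(k,l)}\pi_k(x_k-x_l)^2
\le n^3e^H\mathcal E(x).
\]
Multiply by $\max(\pi_i,\pi_j)$ and sum over unordered pairs. The result is
$\Var_\pi(x)\le n^4e^H\mathcal E(x)$.

It remains to bound the logarithm in Lemma \ref{lyap}. Stationarity and
(\ref{onestep}) give $\pi_j\ge\delta\pi_i/D_i$ for adjacent $i,j$. Along a
shortest path, each node of $G$ lies in at most three of the sets $N_i$, so the
product of the $D_i$ is at most $e^{3n}$. Starting from a node with
$\pi_i\ge1/n$, we conclude that $H\le\ln(1/\pi_{\min})\le Cn$.
\end{IEEEproof}

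\begin{IEEEproof}[Proof of Corollary \ref{safe}]
Let $\pi_i^0=D_i/\sum_kD_k$. If $G$ is vertex-transitive, then $\pi=\pi^0$. If
$\lambda=0$, then $X_t$ is a Markov chain that moves from $i$ to each neighbor
with the same probability $s_i$. Detailed balance gives $\pi_i\propto1/s_i$, so
(\ref{onestep}) yields $\delta^2\le\pi_i/\pi_i^0\le\delta^{-2}$.

With weights $\pi^0$, the form $\mathcal E(x)$ equals
$\Var_{\pi^0}(x)-\Var_{\pi^0}(A_Gx)$, which is at least
$\gamma_G\Var_{\pi^0}(x)$. In both cases, Lemma \ref{lyap} therefore applies with
$\gamma=\delta^4\gamma_G$ and $\pi_{\min}\ge\delta^2/n^2$.
\end{IEEEproof}

\begin{remark}
Suppose instead that each node substitutes its own value for every missing
neighbor, so that it always divides by $D_i$. Then $\mu(t)=\pi^0$, and the proof
of Lemma \ref{lyap} gives $\E\tau_\epsilon\le Cn^3\ln(n/\epsilon)$ for every
graph and every $\lambda$. The slowdown in Theorem \ref{main} is thus caused by
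the fluctuating denominator in (\ref{update}).
\end{remark}

\section{Proof of Theorem \ref{main}}\label{trees}

We study the potential
\[
\Phi(i)=\ln(\pi_i/D_i).
\]
We first show that its increment along a path is an almost additive function of
the subtrees hanging from the path. We next show that this function is unbounded
when $\lambda\ne0$. These two facts force $\Phi$ to fluctuate on a random tree
like a tree-indexed random walk.

A \emph{letter} is a finite rooted tree, up to isomorphism, and a \emph{word} is
a finite sequence of letters. The reversal of a word $w$ is written $\bar w$.
Suppose that $u\ne v$ are joined by a path of cut edges, and that deleting these
edges leaves a tree at each interior node. This always holds when $G$ is a tree.
These trees, rooted at the interior nodes and read from $u$ to $v$, form a word
$w=w(u,v)$.

Let $q(w)>0$ be the probability that the walk, started at the second node of the
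path with stationary links, visits $v$ before $u$. It depends only on $w$, and
equals $1$ for the empty word. Set
\[
F(w)=\ln q(w)-\ln q(\bar w),\qquad\text{so that}\qquad F(\bar w)=-F(w).
\]

\begin{lemma}\label{additive}
There is a constant $L$ such that, for all such $u,v$ and all words $w,w'$,
\[
|\Phi(v)-\Phi(u)-F(w(u,v))|\le L,\qquad |F(ww')-F(w)-F(w')|\le L .
\]
Moreover, replacing one letter of a word changes $F$ by at most $L$.
\end{lemma}

\begin{IEEEproof}
Say that a passage from $u$ to $v$ begins at time $t$ if $X_t=u$ and the next
visit to $\{u,v\}$ is at $v$. Passages in the two directions alternate. By the
ergodic theorem, they begin with equal probabilities in the stationary chain. By
(\ref{onestep}) and Remark \ref{factor}, these probabilities are within a factor
$K/\delta$ of $\pi_uq(w)/D_u$ and $\pi_vq(\bar w)/D_v$, where $w=w(u,v)$. This
proves the first inequality with the constant $L_0=2\ln(K/\delta)$.

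For a letter $B$, build a tree containing a path with word $wBw'$. Apply the
first inequality to this path and to its two parts on either side of the root of
$B$. We get
\[
|F(wBw')-F(w)-F(w')|\le3L_0 .
\]
So replacing $B$ changes $F$ by at most $6L_0$. Comparing the display with its
special case in which $w'$ is empty gives $|F(wBw')-F(wB)-F(w')|\le6L_0$. Take
$L=6L_0$.
\end{IEEEproof}

To show that $F$ is unbounded, we examine a small \emph{junction}. It has two
nodes $a,b$, joined by a link $f$. Node $a$ has one further link $e$, called the
left port. Node $b$ has $\beta$ further links, called the right ports, one of
which we name $e'$. An entry along a link is \emph{fresh} if the states of the
relevant links at the step of entry are stationary, conditioned on that link
being up. Let $r_+$ be the probability that the walk leaves the junction along
$e'$ after a fresh entry along $e$. Let $r_-$ be the same probability with $e$
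and $e'$ interchanged.

\begin{lemma}\label{junction}
If $\lambda\ne0$, then $r_+\ne r_-$ for all sufficiently large $\beta$.
\end{lemma}

\begin{IEEEproof}
We begin with a single stay at $a$. Suppose that the walk is at $a$ and that
$e,f$ had states $\xi,\xi'$ at the preceding step. By symmetry, the probability
of leaving along $e$ minus that of leaving along $f$ has the form
$\kappa(\xi-\xi')$. Conditioning on one step gives $\kappa=\lambda(1+\kappa)/2$,
so $\kappa=\lambda/(2-\lambda)$.

After a fresh entry into $a$, let $\alpha$ be the probability that the entry link
is down when the walk leaves. Let $\alpha'$ be the probability that the other
link is down then, and let $2\chi=1-\alpha-\alpha'$ be the probability that both
are up. In the last case the two exits are equally likely, so
\begin{equation}\label{reflect}
\alpha'-\alpha=\kappa(1-p).
\end{equation}

We claim that $2\chi\ne p$. The number of up links at $a$ is a Markov chain on
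$\{0,1,2\}$, with some transition matrix $R$ and a binomial stationary law. Let
$m_k$ be the expected number of steps taken from $a$ during the stay, including
the exit step, at which $k$ links are up. If $2\chi=p$, the number of up links
has the same law at the entry step and at the exit step. Shifting all the counted
steps one unit back in time then leaves $m$ unchanged, so $m=mR$. Hence
$m_2/m_1=p/(2(1-p))$. The walk leaves with probability $k/(k+1)$ when $k$ links
are up, and thus
\[
\frac p{1-p}=\frac{2\chi}{1-2\chi}=\frac{2m_2/3}{m_1/2}=\frac{2p}{3(1-p)}.
\]
This contradiction proves the claim.

We now sort the trajectories that contribute to $r_+$ and $r_-$. For
$v\in\{a,b\}$, let $T_v$ be the probability that a walk entering $v$ freshly along
one link leaves it along a specified other link. By symmetry, it does not depend
on the two links. At the first crossing of $f$, the walk has not seen the other
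links of the node it enters, so this entry is fresh. Trajectories that cross $f$
once therefore contribute $T_aT_b$ to both $r_+$ and $r_-$.

In every contributing trajectory, each step from $b$ uses $f$, $e'$, or the
self-loop. By (\ref{onestep}), such a step has conditional probability at most
$3/(\delta\beta)$. Trajectories with three or more steps from $b$ thus contribute
$O(\beta^{-3})$.

Each remaining trajectory crosses $f$ three times and takes exactly two steps
from $b$. It has two stays at $a$, separated by a move to $b$ and an immediate
return. Condition on the histories of $e,f,e'$. Then $d_b(t)$ is a binomial
variable with parameters $(\beta-1,p)$, plus a number between $1$ and $3$. Hence
$p\beta/d_b(t)\to1$ in mean square, uniformly, and the two factors $1/d_b$
contribute $(1+o(1))(p\beta)^{-2}$. There is also a factor $p$, for $e'$ being up
at the last step in the case of $r_+$, and for $f$ being up at the first step in
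the case of $r_-$. In both cases the first entry into $a$ is fresh.

The immediate return requires $f$ to stay up, which gives a factor $P_{11}$. If
$e$ had state $\xi$ at the end of the first stay, the second stay ends along $e$
with probability $g_\xi=(1-\kappa P_{\xi0})/2$. Altogether,
\begin{align*}
p\beta^2(r_+-T_aT_b)&\to P_{11}\big(\alpha(1-g_0)+\chi(1-g_1)\big),\\
p\beta^2(r_--T_aT_b)&\to P_{11}\big(\alpha'g_0+\chi g_1\big).
\end{align*}
Subtract, and use (\ref{reflect}) together with
$(1-2\chi)P_{00}+2\chi P_{10}=1-p+\lambda(p-2\chi)$. This gives
\[
\lim_{\beta\to\infty}p\beta^2(r_+-r_-)
=\frac{P_{11}\lambda^2(p-2\chi)}{2(2-\lambda)}\ne0 .
\]
\end{IEEEproof}

\begin{lemma}\label{unbounded}
If $\lambda\ne0$, then $\sup_wF(w)=\infty$.
\end{lemma}

\begin{IEEEproof}
Fix $\beta$ with $r=r_+/r_-\ne1$. Connect $m$ junctions through additional nodes,
called hubs. The left port of junction $i$ leads to hub $h_{i-1}$, one of its
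right ports leads to hub $h_i$, and each other right port leads to a hub of its
own. Call this tree $G_0$, and attach $M$ new leaves to every hub. We let
$M\to\infty$, with implied constants that may depend on $G_0$.

We first show that departures from a hub become fresh entries. Let $\xi(t)$ be
the state of the links of $G_0$, and let $\nu$ be its stationary law. Start the
walk at a hub $h$ with $k$ ports, with arbitrary earlier link states. Let $t_*$
be the first step at which it crosses a port. We claim that for each port $e$ of
$h$, uniformly in the earlier states,
\begin{equation}\label{hub}
\Prob(\text{it crosses }e,\ \xi(t_*)=\xi)\to\frac{\xi_e\,\nu(\xi)}{kp}.
\end{equation}

Let $Y_t$ be the walk on the star formed by $h$ and its leaves. It evolves
independently of $\xi(\cdot)$. Let $y_t$ be the reciprocal of the current degree
of $h$ in this star, counting the self-loop, if $Y_t=h$, and let $y_t=0$
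otherwise. The true walk can be realized by following $Y$ and leaving along $e$ at
step $t$ with probability $\xi_e(t)y_t/(1+k(t)y_t)$, where $k(t)$ is the number
of up ports. The probability in (\ref{hub}) is therefore
\begin{equation}\label{hazard}
\xi_e\,\E\sum_{t=0}^{t_*}\frac{y_t\one\{\xi(t)=\xi\}}{1+k(t)y_t}.
\end{equation}

Given the past and $y_t$, the chance of leaving is at least $\delta y_t/(1+k)$.
So $\Lambda=\E\sum_{t\le t_*}y_t$ is at most $(1+k)/\delta$. Given a past with
$Y_t=h$, comparison with a binomial variable shows that $y_t$ has mean
$\Theta(1/M)$ and second moment $O(1/M^2)$. Dropping the denominator in
(\ref{hazard}) thus costs $O(1/M)$. Shifting the range of summation to
$s\le t\le t_*+s$ costs $O(s/M)$, both there and in $\Lambda$.

The event $\{t\le t_*+s\}$ is determined before step $t-s$. Given the history up
to then, $\xi(t)$ is independent of $y_t$, and its law is within $O(|\lambda|^s)$
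of $\nu$. With $s=\lfloor\sqrt M\rfloor$, we find that (\ref{hazard}) equals
$\Lambda\xi_e\nu(\xi)+o(1)$. Summing over $e$ and $\xi$ gives $\Lambda kp\to1$,
which proves (\ref{hub}).

Consequently, the hubs reached after successive visits to junctions converge in
law to an irreducible Markov chain. This chain picks a uniform port of its
current hub and enters freshly along it. Give weight $1$ to $h_0$, and weight
$kr^i$ to a hub with $k$ ports that lies at a right port of junction $i$. These
weights satisfy detailed balance, by the definition of $r$ and the symmetry of
the right ports.

Now $h_0$ and $h_m$ have one port each. By reversibility, the limiting
probability of reaching $h_m$ from $h_0$ before returning is $r^m$ times the
corresponding probability in the other direction. For large $M$, Remark
\ref{factor} then gives
\[
|F(w(h_0,h_m))-m\ln r|\le2\ln K+1 .
\]
Since $m$ is arbitrary and reversal changes the sign of $F$, the lemma follows.
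\end{IEEEproof}

From now on, assume that $\lambda\ne0$ and fix a word $w_*$ with
$F(w_*)\ge2L+1$. A \emph{Poisson letter} is a Galton--Watson tree with
Poisson$(1)$ offspring. It equals any given letter with positive probability.

\begin{lemma}\label{words}
(a) If $w$ consists of $\ell$ exchangeable random letters, then $\E F(w)=0$ and
$\E|F(w)|^{32}\le C\ell^{16}$.

(b) If the letters are independent Poisson letters, then $\E F(w)^2/\ell$
converges to a limit $\sigma^2\in(0,\infty)$ as $\ell\to\infty$ through powers of
two.
\end{lemma}

\begin{IEEEproof}
(a) Condition on the multiset of letters. Their order is uniform, so reversal
shows that the mean is zero. Exchanging two letters changes $F$ by at most $2L$.
The martingale obtained by revealing the letters in order therefore has
increments at most $2L$, and Azuma's inequality gives the moment bound.

(b) Let $s_\ell^2=\E F(w)^2$. Splitting a word into independent halves gives
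$|s_{2\ell}-\sqrt2s_\ell|\le L$. Hence $s_\ell/\sqrt\ell$ is a Cauchy sequence
along powers of two.

To see that the limit is positive, cut $w$ into blocks of the length of $w_*$ and
a remainder. With probability tending to one, the number $J$ of blocks equal to
$w_*$ or $\bar w_*$ is at least $c\ell$. Condition on their positions and on all
other letters. Their orientations are then independent and fair. By Lemma
\ref{additive}, turning one block from $\bar w_*$ to $w_*$ increases $F$ by at
least $2F(w_*)-4L\ge2$, whatever the other orientations are.

Thus the orientation vectors for which $F$ lies in a given half-open interval of
length $2$ form an antichain. By Sperner's theorem, their probability is at most
$2^{-J}\binom J{\lfloor J/2\rfloor}\le J^{-1/2}$. The conditional probability of
$|F|\le s$ is therefore at most $(s+1)/\sqrt J$. Taking $s=\sqrt{c\ell}/4$ shows
that $\sigma>0$.
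\end{IEEEproof}

We need three known facts about the uniform tree $G_n$. Let $u_1,u_2,\ldots$ be
independent uniform nodes, which we call samples.

\begin{enumerate}
\item[(T1)] For fixed $k\ge2$, the shape and the segment lengths, divided by
$\sqrt n$, of the subtree spanned by $u_1,\ldots,u_k$ converge in distribution.
The limit is the subtree spanned by $k$ independent points drawn from the mass
measure of $\T$, which has full support. It consists of $2k-3$ segments of
positive length \cite{Aldous}.

\item[(T2)] Condition on the subtree spanned by some given nodes, and suppose
that it has $m$ nodes. The trees hanging from it are distributed as $m$
independent Poisson letters, conditioned to have $n$ nodes in total. The
conditioning event has probability $(m/n)\Prob(\mathrm{Poi}(n)=n-m)$
\cite[Ch.~6]{Pitman}.

\item[(T3)] For every $\eta>0$ there is $c_\eta>0$ such that, with probability at
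least $1-\eta$, every ball of radius $\theta\sqrt n$ with $0<\theta\le1$ contains
at least $c_\eta\theta^4n$ nodes.
\end{enumerate}

Fact (T3) follows from the H\"older estimate of \cite{Git,JM}. Root and order
$G_n$ at random, and let $h(s)$ be the height after $s$ steps of its depth-first
contour. That estimate says that, for some $C_\eta$ and with probability at least
$1-\eta$, we have $|h(s)-h(t)|\le C_\eta\sqrt n\,(|s-t|/n)^{1/4}$ for all $s,t$.
The nodes visited at times $s$ and $t$ are then within twice this distance. Since
any $j$ consecutive contour steps visit at least $1+j/2$ nodes, (T3) follows.

Write $\med(x,y,z)$ for the point common to the three paths between $x$, $y$,
and $z$.

\begin{lemma}\label{fdd}
For fixed $k\ge2$, the array
\[
n^{-1/4}\big(\Phi(\med(u_i,u_j,u_l))-\Phi(u_1)\big),\qquad i,j,l\le k,
\]
converges in distribution to $\sigma$ times the corresponding array of increments
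of $Z$ for $k$ independent points of $\T$.
\end{lemma}

\begin{IEEEproof}
Condition on the spanned subtree. By (T1), we may assume that its shape is fixed
and that its segments have lengths $(a_j+o(1))\sqrt n$ with $a_j>0$. Its number
of nodes $m$ is then of order $\sqrt n$. We must show that the increments of
$n^{-1/4}\Phi$ along the segments converge to independent centered normal
variables with variances $\sigma^2a_j$.

Let $\ell$ be the power of two in $[n^{1/3},2n^{1/3})$. Cut the word of each
segment into $O(n^{1/6})$ blocks of length $\ell$ and a shorter remainder. By
(T2), all the letters are exchangeable. By Lemmas \ref{additive} and
\ref{words}(a), each increment of $\Phi$ is the sum of $F$ over the blocks of its
segment, up to an error that is $O(n^{1/6})$ in probability.

Reversing any collection of blocks preserves the law. So, given the absolute
values of $F$ on all blocks, the signs are independent and fair. By Lemma
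\ref{words}(a), the largest absolute value is $o(n^{1/4})$ in probability.
Lindeberg's theorem finishes the proof, once we show that the average of
$F^2/\ell$ over the blocks of each segment tends to $\sigma^2$ in probability.

Consider two distinct blocks. By (T2), the density of their letters with respect
to $2\ell$ independent Poisson letters, at total size $s$, is
\[
\frac{(m-2\ell)/(n-s)}{m/n}\cdot
\frac{\Prob(\mathrm{Poi}(n-s)=n-s-m+2\ell)}{\Prob(\mathrm{Poi}(n)=n-m)} .
\]
A Poisson letter has more than $j$ nodes with probability $O(j^{-1/2})$. Under
the independent law, $s$ is therefore $O(\ell^2)=o(n)$ in probability. As
$\ell=o(\sqrt n)$, the local central limit theorem shows that the density tends
to one in probability. The total variation distance between the two laws thus
tends to zero.

Lemma \ref{words}(a) supplies uniform integrability under both laws. Hence the
mean of $F^2/\ell$ on one block tends to $\sigma^2$, and the mean of the product
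of its values on two blocks tends to $\sigma^4$. The number of blocks tends to
infinity, so Chebyshev's inequality gives the required convergence.
\end{IEEEproof}

\begin{lemma}\label{modulus}
For every $\eta>0$ there is $C'_\eta$ such that, with probability at least
$1-2\eta$, the event in (T3) holds and
\[
|\Phi(x)-\Phi(y)|\le C'_\eta\,\theta^{1/4}n^{1/4}
\quad\text{whenever}\quad\dist(x,y)\le\theta\sqrt n,\quad0<\theta\le1 .
\]
\end{lemma}

\begin{IEEEproof}
Define
\[
\Sigma=\frac1{n^2}\sum_{u\ne v}\frac{|\Phi(u)-\Phi(v)|^{32}}{\dist(u,v)^{16}} .
\]
Given the path from $u$ to $v$, its letters are exchangeable. Lemmas
\ref{additive} and \ref{words}(a) give $\E\Sigma\le C$. We work on the event that
(T3) holds and $\Sigma\le C/\eta$.

Let $\Phi_\theta(x)$ be the average of $\Phi$ over the ball of radius
$\theta\sqrt n$ around $x$. If $\dist(x,y)\le\theta\sqrt n$ and
$\theta'\in\{\theta,\theta/2\}$, Jensen's inequality gives
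\[
|\Phi_\theta(x)-\Phi_{\theta'}(y)|^{32}
\le\frac{(3\theta\sqrt n)^{16}\,n^2\Sigma}{(c_\eta(\theta/2)^4n)^2}
\le\frac C{\eta c_\eta^2}\,\theta^8n^8 .
\]
Apply this with $y=x$ at the scales $\theta,\theta/2,\ldots$, until the ball is a
single node. The resulting geometric series bounds $|\Phi(x)-\Phi_\theta(x)|$ by a
constant times $\theta^{1/4}n^{1/4}$. Do the same at $y$, and use the display
once more to compare $\Phi_\theta(x)$ with $\Phi_\theta(y)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Set
\[
H^*=\max_{x,y,z}\big(\min(\Phi(x),\Phi(y))-\Phi(\med(x,y,z))\big).
\]
As $z$ varies, the median runs over the path from $x$ to $y$. Hence
$|H(G_n)-H^*|\le\ln n$. By Theorem \ref{barrier} and Markov's inequality, both
$\ln\tau_\epsilon$ and $\ln\E[\tau_\epsilon\mid G_n]$ are within $O(\ln n)$ of
$H^*$ with probability tending to one. It suffices to find the limit of
$n^{-1/4}H^*$.

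Let $H^*_k$ be the same maximum with $x,y,z$ restricted to the first $k$ samples.
Let $\HH_k$ be its analogue for $Z$. By Lemma \ref{fdd},
$n^{-1/4}H^*_k\to\sigma\HH_k$ in distribution for each $k$. The sampled points
are dense in $\T$ and $Z$ is continuous, so $\HH_k\to\HH$ almost surely.

To compare $H^*$ with $H^*_k$, fix $\theta\le1/9$ and work on the event of Lemma
\ref{modulus}. Choose a maximal set of nodes at mutual distances greater than
$2\theta\sqrt n$. The balls of radius $\theta\sqrt n$ around them are disjoint,
so there are at most $1/(c_\eta\theta^4)$ of them. Except with probability
$\exp(-kc_\eta\theta^4)/(c_\eta\theta^4)$, each ball contains one of the first
$k$ samples. Every node is then within $3\theta\sqrt n$ of a sample. Replacing
$x,y,z$ by such samples moves their median by at most $9\theta\sqrt n$, so
\[
0\le H^*-H^*_k\le2C'_\eta(9\theta)^{1/4}n^{1/4}.
\]
Choose $\eta$ small, then $\theta$ small, then $k$ large. This shows that
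$n^{-1/4}(H^*-H^*_k)\to0$ in probability as $k\to\infty$, uniformly in $n$. Hence
$n^{-1/4}H^*\to\sigma\HH$ in distribution.
\end{IEEEproof}

\section{Markov chain interpretation}\label{markov}

Given the link history, $X_t$ is an inhomogeneous Markov chain. It is shown in
\cite{OT} that the rows of $A(0)\cdots A(t-1)$ are within total variation
distance $\epsilon$ of one another exactly when the reversed sequence reduces $S$
by the factor $\epsilon$. Both properties persist as $t$ grows, and the links are
reversible. So the time at which the walk forgets its starting point to accuracy
$\epsilon$ has the same law as $\tau_\epsilon$, and Theorems \ref{barrier} and
\ref{main} apply to it.

The same potential governs exploration. Let $t_{\rm cov}(G)$ be the expected time
to visit every node, with stationary links and the worst starting node.

\begin{proposition}
For every connected graph, $\ln t_{\rm cov}(G)=\ln(1/\pi_{\min})+O(\ln n)$. If
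$\lambda\ne0$, then, with $\sigma$ as in Theorem \ref{main},
\[
n^{-1/4}\ln t_{\rm cov}(G_n)\ \longrightarrow\ \sigma(\max Z-\min Z)
\qquad\text{in distribution.}
\]
\end{proposition}

\begin{IEEEproof}
Choose distinct nodes $i$ and $j$ of largest and smallest influence. As in Lemma
\ref{cut}, the walk from $i$ visits $j$ by time $t$ with probability at most
$Knt\pi_{\min}$. This gives the lower bound.

For the upper bound, let $j$ be any node and $k$ a neighbor. By Kac's formula,
the stationary walk conditioned on $X_0=j$ returns to $j$ in mean time $1/\pi_j$.
Its first step goes to $k$ with probability at least $\delta/n$. By Remark
\ref{factor}, the mean time from $k$ to $j$ is at most $Kn/(\delta\pi_j)$, from
any link states. Following a tour of a spanning tree gives
$t_{\rm cov}\le2Kn^2/(\delta\pi_{\min})$.

Finally, $\ln(1/\pi_{\min})=\max\Phi-\min\Phi+O(\ln n)$. The approximation by
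samples in the proof of Theorem \ref{main} applies equally to this range.
\end{IEEEproof}

\section{An example beyond trees}\label{giant}

Fix $\bar d>1$, and consider the largest component of the random graph on $n$
nodes in which each pair is joined with probability $\bar d/n$. Without failures,
the lazy random walk on it mixes in $O(\ln^2n)$ steps \cite{FR,BKW}. With memory,
no polylogarithmic bound holds for the convergence time.

\begin{proposition}
If $\lambda\ne0$, there is $c>0$, depending on $\bar d$ and the link law, such
that with probability tending to one this component has
$\E\tau_\epsilon\ge n^c$ for every $0<\epsilon\le1/2$.
\end{proposition}

\begin{IEEEproof}
Constants in this proof may depend on $\bar d$. By \cite{DLP}, the component is
contiguous to a model in which independent subcritical Poisson Galton--Watson
trees, with a fixed offspring mean, are attached to the nodes of a core of size
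linear in $n$. That is, a property that holds with probability tending to one in
the model also does so in the component.

Let $R_j$ be the following rooted tree. Its root has a single child $u$, and the
rest of it is a path from $u$ to a leaf $v$ whose word consists of $j$ copies of
$w_*$. This tree has $O(j)$ nodes and bounded degrees, so each attached tree
equals $R_j$ with probability at least $e^{-Cj}$. For
$j=\lfloor(\ln n)/(2C)\rfloor$, two copies occur with probability tending to one.

Lemma \ref{additive} gives $\Phi(v)-\Phi(u)\ge j$ in each copy. Since $D_u=3$ and
$D_v=2$, we get $\pi_u\le\frac32e^{-j}\pi_v$. Take the copy in which $v$ has the
smaller influence. Its node $u$ separates the two leaves $v$, so Lemma \ref{cut}
gives $\Prob(\tau_\epsilon\le t)\le6Kte^{-j}$. Therefore
$\E\tau_\epsilon\ge e^j/(24K)$.
\end{IEEEproof}

\end{document}
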